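\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sC}{\mathsf C}
\newcommand{\sH}{\mathsf H}
\newcommand{\sE}{\mathsf E}
\newcommand{\sF}{\mathsf F}
\newcommand{\sK}{\mathsf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact low-rank recovery without small initialization in deep linear networks}
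\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider unregularized gradient flow on a deep linear network that fits $m$ linear measurements of a low-rank matrix $W_*$. The network may be able to represent every matrix consistent with the data. We show that the size of the fiber of factorizations of $W_*$ nevertheless governs a sharp selection principle, when size is measured by dimension.

Let $\sC$ be the codimension of this fiber, which is twice the learning coefficient of singular learning theory. If $m<\sC$, almost no initial condition gives exponential convergence to $W_*$. If $m\geq\sC$ and the measurements are generic, an open set of initial conditions does. This holds for all depths and widths. For square networks of depth $N$ and targets of small rank, the threshold is the fraction $(N+1)/2N$ of a complete set of measurements. Matrix completion from random entries has the same threshold.

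The threshold is attained with high probability by an explicit initialization that ignores the data and has arbitrarily large scale. Below the threshold its endpoint has error of order one. Above the threshold the error is exactly zero. At depth two, exact recovery of a rank-one matrix also occurs from arbitrarily large independent Gaussian weights, with a positive fraction of the measurements missing.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A deep linear network of depth $N\geq2$ has parameters $\theta=(W_N,\ldots,W_1)$, with $W_i\in\R^{d_i\times d_{i-1}}$, and end-to-end matrix $\phi(\theta)=W_N\cdots W_1$. Given a target $W_*$ of rank $r\leq\min_i d_i$ and a linear map $\cL:\R^{d_N\times d_0}\to\R^m$, training is the gradient flow
\begin{equation}\label{eq:flow}
\dot\theta=-\nabla L(\theta),\qquad L=E\circ\phi,\qquad E(W)=\tfrac12|\cL(W-W_*)|^2 .
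\end{equation}
When $m<d_0d_N$, the minimizers of $E$ form an affine space of positive dimension. The problem of implicit regularization is to say when training picks $W_*$ out of this space.

One proposal is that training favors matrices that take up a lot of room in the state space \cite{CMV,Menon,MenonYu}. Trevi\~no \cite{Trevino} proved two negative results about this picture. First, the free energy built from the volume of the balanced fiber is unbounded below for every underdetermined problem. Second, for diagonal completion in width two, the balanced flow from a full-rank matrix never ends at a rank-one completion. In his examples low rank appears only as the initialization scale tends to zero. The known recovery guarantees for \eqref{eq:flow} in networks without a rank constraint also use small initialization, while large initialization is associated with a kernel regime that has no bias toward low rank.

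This paper shows that a selection principle does hold once we leave the balanced manifold and replace the volume of the fiber by its dimension. The selection is exact, and it needs no noise, no penalty and no small initialization.

\subsection{Main results}

Define the \emph{recovery set} and the \emph{fiber codimension} by
\[
\cR=\{\theta(0):\ \phi(\theta(t))\to W_*\text{ exponentially fast}\},
\qquad
\sC=\operatorname{codim}\phi^{-1}(W_*).
\]
The network is \emph{square} if every $d_i$ equals $d$. The Tur\'an number is
\[
t_N(k)=\max\Big\{\sum_{i<j}e_ie_j:\ e_i\in\mathbb Z_{\geq0},\ e_1+\cdots+e_N=k\Big\}
=\frac{N-1}{2N}k^2+O(N).
\]

\begin{theorem}\label{thm:main}
Fix any depth $N\geq2$, any widths, and any target $W_*$ as above.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $m<\sC$, then $\cR$ has Lebesgue measure zero for every $\cL$. So does the larger set of initial conditions for which $\phi(\theta(t))\to W_*$ and $\int_0^\infty L(\theta(t))^{1/2}\,dt<\infty$.
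\item If $m\geq\sC$, then $\cR$ has nonempty interior for almost every $\cL$.
\item For a square network, $\sC=d^2-t_N(d-r)$.
\end{enumerate}
\end{theorem}

Thus, for generic measurements, Gaussian weights of any variance lie in $\cR$ with positive probability if and only if $m\geq\sC$. Sampling entries is far from generic, but it has the same asymptotic threshold. Below, \emph{with high probability} means with probability tending to one as $d\to\infty$.

\begin{theorem}[Matrix completion]\label{thm:completion}
Consider square networks of fixed depth $N$, with $r/d\to\varrho\in[0,1)$. Let $\cL$ observe each entry independently with probability $p$, and put
\[
p_c=1-\frac{N-1}{2N}(1-\varrho)^2 .
\]
If $p<p_c$, then with high probability $\cR$ has measure zero for every target of rank $r$. If $p>p_c$, then with high probability $\cR$ has nonempty interior for almost every target of rank $r$.
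\end{theorem}

The next two theorems show that recovery occurs from initial conditions chosen without looking at the data. We call $\cL$ a \emph{Haar measurement map} if it consists of $m$ rows of a uniformly random orthogonal matrix of size $d^2$.

Suppose that $N$ divides $d$. Let $\Pi_1,\ldots,\Pi_N$ be complementary coordinate projections of rank $d/N$, and let $Q,Q'$ be uniformly random orthogonal matrices, independent of each other and of $\cL$. For $\lambda>0$ define $\theta_\lambda$ by
\begin{equation}\label{eq:init}
\begin{gathered}
W_1=(I-\Pi_1)Q',\qquad W_i=I-\Pi_i\quad(1<i<N),\\
W_N=Q\big(\lambda^3\Pi_1+\lambda^2(\Pi_2+\cdots+\Pi_{N-1})\big).
\end{gathered}
\end{equation}
Each layer switches off a different $1/N$ of the neurons, so $\phi(\theta_\lambda)=0$.

\begin{theorem}[A sharp transition at large initialization]\label{thm:large}
Fix $N\geq2$, $r\geq1$ and the nonzero singular values of $W_*\in\R^{d\times d}$. Let $\cL$ be a Haar measurement map with $m/d^2\to p\in(0,1)$. The following hold with high probability.
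\begin{enumerate}[label=\textup{(\roman*)}]
\item If $p>\frac{N+1}{2N}$, then for every sufficiently small $\lambda$ there is $\alpha_0$ such that $\alpha\theta_\lambda$ is an interior point of $\cR$ for all $\alpha\geq\alpha_0$.
\item If $p<\frac{N+1}{2N}$, then for every $\lambda$ and all large $\alpha$ the flow from $\alpha\theta_\lambda$ converges to zero loss, and its end-to-end limit $W_\infty^\alpha$ satisfies
\[
\liminf_{\alpha\to\infty}\|W^\alpha_\infty-W_*\|_F^2\geq\Big(\frac{N-1}{2N}-o(1)\Big)\|W_*\|_F^2 .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Large Gaussian initialization]\label{thm:gaussian}
There is an absolute constant $\delta>0$ with the following property. Let $N=2$, let $W_*\in\R^{d\times d}$ have rank one, and let $\cL$ be a Haar measurement map with $m\geq(1-\delta)d^2$. Let $\theta_0$ be a pair of $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries, independent of $\cL$. With high probability, the flow from $\alpha\theta_0$ satisfies $\phi(\theta(t))\to W_*$ for all sufficiently large $\alpha$.
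\end{theorem}

Theorem~\ref{thm:main}(i) does not exclude convergence so slow that $\sqrt L$ is not integrable. Theorem~\ref{thm:gaussian} does not reach the threshold $3/4$ and asserts no rate. We do not estimate how small $\lambda$ or how large $\alpha$ must be.

\subsection{Mechanism and proof strategy}

The argument has three parts.

First, the product map is not open. Near a typical point of a largest component of $\phi^{-1}(W_*)$, the network can move its output only in directions close to a space of dimension $\sC$. If $\cL$ is injective on that space, every nearby zero of the loss has product exactly $W_*$, and these zeros attract an open set.

Second, a loss built from $m$ measurements can collapse at most $m$ directions, provided its residual is integrable in time. A set of positive measure then cannot be carried into a fiber of codimension greater than $m$.

Third, a large initialization is equivalent to a small target. The trajectory then stays near the fiber $\phi^{-1}(0)$, where the network acts as a linear model on a space of block triangular matrices. Below the threshold this linear model interpolates and training stops. Above the threshold it cannot interpolate. The leftover residual slowly turns the triangular structure until it contains $W_*$. For a target of low rank the required turn is short, so $\cL$ remains injective on the linear model throughout.

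\subsection{Relation to prior work and scope}

Lehalleur and Rim\'anyi \cite{LR} computed $\sC$ for all widths. Using the work of Aoyagi \cite{Aoyagi}, they showed that $\sC/2$ is the real log canonical threshold, or learning coefficient, of $\|\phi-W_*\|_F^2$. Part (iii) of Theorem~\ref{thm:main} is a case of their formula. We rederive it because we need explicit points of the fiber. The new content is that $\sC$ is a sample complexity for gradient flow.

Recovery from small initialization is studied in \cite{Gunasekar,LMZ,SSX}. The closest result is that of Xiong, Ding and Du \cite{XDD}, who showed at depth two that imbalance between the factors gives exact convergence at a linear rate. They assume a small initialization and a restricted isometry property of order above twice the hidden width. For a square network that assumption makes $\cL$ injective. The failure of local openness of matrix multiplication is characterized in \cite{NR}, and factorizations with unequal ranks appear in the landscape analysis of \cite{MF}.

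The kernel regime is described in \cite{COB,Woodworth}, and Theorem~\ref{thm:large}(ii) is an instance of it. St\'ephanovitch and Stromme \cite{SS} prove that gradient descent from large initialization fails to recover a low-rank target when the hidden width is at least $d_0+d_2$ and $m\leq d_0d_2/2$, while label noise succeeds. For such widths $\sC=d_0d_2$, so their result is consistent with ours.

Several techniques have known sources. The use of an integrable residual to rule out collapse comes from \cite[Proposition 11.1]{Trevino}, where it is applied to one singular value. Reduction to a slow flow on a manifold of minimizers is classical \cite{Fenichel} and is used for noisy training in \cite{LWA}. At depth two, the injectivity property in Section~\ref{sec:completion} is bipartite rigidity \cite{KNN}, and our count by rank resembles arguments for random tensor codes \cite{KP}.

\section{Fibers of the product map}\label{sec:fibers}

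\subsection{Notation and a length estimate}

We write $|\cdot|$ for Euclidean and Frobenius norms, $P_A$ for the orthogonal projection onto a subspace $A$, and $P_A^\perp=I-P_A$. Since $L\geq0$, the flow \eqref{eq:flow} exists for all $t\geq0$.

Suppose that a function $F\geq0$ satisfies $|\nabla F|\geq cF^\vartheta$, with $\frac12\leq\vartheta<1$, along a piece of its gradient trajectory that starts at the value $F_0$. Integrating $-dF/|\nabla F|$ gives
\begin{equation}\label{eq:length}
\text{length}\leq\frac{F_0^{1-\vartheta}}{c(1-\vartheta)} .
\end{equation}
If this bound keeps the trajectory in a compact region where the inequality holds, the trajectory converges to a zero of $F$. The convergence is exponential when $\vartheta=\frac12$. By \L{}ojasiewicz's theorem \cite{Loj}, a nonnegative real analytic function satisfies such an inequality near each of its zeros.

\subsection{Clean points}

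Put
\[
\cT_\theta=\im d\phi_\theta=\Big\{\sum_iW_N\cdots W_{i+1}X_iW_{i-1}\cdots W_1\Big\}.
\]
Call $\theta$ \emph{clean} if the fiber of $\phi$ through $\theta$ contains a submanifold through $\theta$ with tangent space $\ker d\phi_\theta$. The group $\mathcal G=\prod_{i=0}^N\mathrm{GL}_{d_i}$ acts by $W_i\mapsto g_iW_ig_{i-1}^{-1}$ and preserves cleanness.

\begin{proposition}\label{prop:clean}
We have
\begin{equation}\label{eq:codim}
\sC=r(d_0+d_N-r)+\min\sum_{i=1}^Ne_ic_i,\qquad e_i=\rho_{i-1}-\rho_i,\quad c_i=d_i-\rho_i,
\end{equation}
where the minimum is over integer sequences with $\rho_0=d_0$, $\rho_N=r$ and all $e_i,c_i\geq0$. The fiber $\phi^{-1}(W_*)$ contains a clean point $\theta$ with $\dim\cT_\theta=\sC$.
\end{proposition}

\begin{proof}
Let $\Sigma_\rho$ be the set where $\rank(W_i\cdots W_1)=\rho_i$ for all $i$. Given the earlier layers, the $i$th condition says that $W_i$ has rank $\rho_i$ on a given subspace of dimension $\rho_{i-1}$. Hence $\Sigma_\rho$ is a submanifold of codimension $\sum e_ic_i$. By $\mathcal G$-equivariance, $\phi$ is a surjective submersion from $\Sigma_\rho$ to the manifold of rank-$r$ matrices. So $\Sigma_\rho\cap\phi^{-1}(W_*)$ is a submanifold of codimension $r(d_0+d_N-r)+\sum e_ic_i$. This proves \eqref{eq:codim}.

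Let $\rho$ be a minimizer. We claim that $e_i>0$ implies $c_j\geq c_i$ for all $j>i$. Otherwise, take the first $j>i$ with $c_j<c_i$ and increase $\rho_i,\ldots,\rho_{j-1}$ by one. The new sequence is admissible, and the sum changes by
\[
c_j-c_i-(e_i-1)-\sum_{i<l<j}e_l<0,
\]
a contradiction.

Split $\R^{d_i}=\R^{\rho_i}\oplus\R^{c_i}$, and let each $W_i$ be the direct sum of two rectangular identity matrices. This point $\theta$ lies in $\Sigma_\rho$. The matrix $W_{i-1}\cdots W_1$ retains the first $\rho_{i-1}$ coordinates. By the claim, $W_N\cdots W_{i+1}$ has rank $r+c_i$ whenever $e_i>0$. In an element of $\cT_\theta$, we may therefore choose each column with index in $(\rho_i,\rho_{i-1}]$ freely from a space of dimension $r+c_i$. Varying $W_N$ makes the first $r$ columns arbitrary. Hence
\[
\dim\cT_\theta\geq rd_N+\sum_ie_i(r+c_i)=\sC .
\]
Since $\phi$ is constant on a submanifold of codimension $\sC$ through $\theta$, equality holds and $\theta$ is clean. An element of $\mathcal G$ moves it into $\phi^{-1}(W_*)$.
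\end{proof}

For a square network $c_i=e_1+\cdots+e_i$, and therefore
\begin{equation}\label{eq:square}
r(2d-r)+\sum_ie_ic_i=d^2-\sum_{i<j}e_ie_j .
\end{equation}
In this case we use the following model. Split $\R^d=\sH_0\oplus\cdots\oplus\sH_N$ into coordinate subspaces of dimensions $r,e_1,\ldots,e_N$, with projections $\Pi_i$. Put $\theta^\circ=(I-\Pi_N,\ldots,I-\Pi_1)$. Then $\phi(\theta^\circ)=\Pi_0$ and
\begin{equation}\label{eq:model}
\cT^\circ:=\cT_{\theta^\circ}=\{X:\ \Pi_iX\Pi_j=0\text{ for }1\leq j<i\leq N\}.
\end{equation}
The dimension of $\cT^\circ$ is \eqref{eq:square}, so $\theta^\circ$ is clean for every choice of the $e_i$.

\subsection{Attraction}

\begin{lemma}\label{lem:attraction}
If $\theta_*\in\phi^{-1}(W_*)$ is clean and $\cL$ is injective on $\cT_{\theta_*}$, then $\theta_*$ is an interior point of $\cR$.
\end{lemma}

\begin{proof}
Let $M\subset\phi^{-1}(W_*)$ be the submanifold in the definition of cleanness. The loss vanishes on $M$. Its Hessian at $\theta_*$ is $(\cL\,d\phi)^T(\cL\,d\phi)$, whose kernel is the tangent space of $M$. Near $\theta_*$, both $\sqrt L$ and $|\nabla L|$ are therefore comparable to the distance to $M$. By \eqref{eq:length}, all nearby trajectories converge exponentially to points of $M$.
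\end{proof}

\section{Small fibers are almost never reached}\label{sec:obstruction}

The obstruction does not depend on the structure of the network.

\begin{proposition}\label{prop:obstruction}
Let $F:\R^n\to\R^m$ be smooth, with $m<n$. Let $\Sigma\subset\R^n$ be a closed set of zero $(n-m)$-dimensional Hausdorff measure. For the gradient flow of $L=\frac12|F|^2$, the initial conditions whose trajectory converges to a point of $\Sigma$ and satisfies $\int_0^\infty|F|\,dt<\infty$ form a Lebesgue null set.
\end{proposition}

\begin{proof}
Fix a closed ball on which $J=dF$ is $\kappa$-Lipschitz, and put $\eta=1/(16\kappa)$. Let $A$ be the Borel set of points whose trajectory stays in the ball, converges to a point of $\Sigma$, and has $\int_0^\infty|F|\,dt\leq\eta$. Every trajectory in the statement enters one of countably many such sets at an integer time. Time-$t$ maps are local diffeomorphisms, so it suffices to show that $A$ is null.

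Along a trajectory in $A$, the function $|F|$ is nonincreasing, so $t|F|\leq\eta$. Hardy's inequality and the identity $|\dot\theta|^2=-\dot L$ give
\begin{equation}\label{eq:hardy}
\int_0^\infty|\theta(t)-\theta(\infty)|^2dt\leq4\int_0^\infty t^2|\dot\theta|^2dt\leq4\int_0^\infty t|F|^2dt\leq4\eta^2 .
\end{equation}

Take two trajectories $\theta_1,\theta_2$ in $A$, and write $F_i,J_i$ for the values along them. Put $v=\theta_1-\theta_2$ and $w=F_1-F_2$. Since $|J_iv-w|\leq\frac\kappa2|v|^2$,
\[
\frac12\frac d{dt}|v|^2=-\ip{J_1v}{F_1}+\ip{J_2v}{F_2}\leq-|w|^2+\frac\kappa2(|F_1|+|F_2|)|v|^2 .
\]
Gronwall's inequality gives $|v(t)|\leq2|v(0)|$ and $\int_0^\infty|w|^2dt\leq|v(0)|^2$.

Let $\Pi$ be the orthogonal projection onto $\ker J(\theta_1(\infty))$. Its rank is at least $n-m$. From $\dot v=-J_1^Tw-(J_1-J_2)^TF_2$ we obtain
\[
|\Pi\dot v|\leq\kappa|\theta_1-\theta_1(\infty)|\,|w|+\kappa|v|\,|F_2| .
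\]
By \eqref{eq:hardy} and Cauchy--Schwarz, the integral of the right side is at most $4\kappa\eta|v(0)|=\frac14|v(0)|$. Hence
\begin{equation}\label{eq:noncollapse}
|\Pi v(0)|\geq\tfrac12|v(0)|\quad\Longrightarrow\quad|v(\infty)|\geq\tfrac14|v(0)| .
\end{equation}

By compactness, there are finitely many subspaces $V$ of dimension $n-m$ such that every orthogonal projection of rank at least $n-m$ satisfies $|\Pi v|\geq\frac12|v|$ on one of them. Cover $A$ by the corresponding Borel sets $A_V$. By \eqref{eq:noncollapse}, the endpoint map has a Lipschitz inverse on the intersection of $A_V$ with any translate of $V$. That intersection is thus a Lipschitz image of a subset of $\Sigma$, so it has zero $(n-m)$-dimensional measure. By Fubini's theorem, $A_V$ is null.
\end{proof}

\section{Completion from random entries}\label{sec:completion}

From now on the network is square. A \emph{$\rho$-cross} is a union of $\rho$ rows and $\rho$ columns, where $1\leq\rho\leq d$. It contains $\rho(2d-\rho)$ entries.

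\begin{proposition}[A deterministic criterion]\label{prop:cross}
Put $e=\lfloor(d-r)/N\rfloor$, $k=Ne$ and $q=\frac{N-1}{2N}(k/d)^2$. Suppose that in every cross the fraction of unobserved entries is less than $q$. Then $\cR$ has nonempty interior for almost every $W_*$ of rank $r$.
\end{proposition}

\begin{proof}
Take the model \eqref{eq:model} with all $e_i\geq e$. For $g,h\in\mathrm{GL}_d$, the fiber over $g^{-1}\Pi_0h^{-1}$ has a clean point with $\cT=g^{-1}\cT^\circ h^{-1}$. The map $(g,h)\mapsto g^{-1}\Pi_0h^{-1}$ is a surjective submersion onto the rank-$r$ matrices. By Lemma~\ref{lem:attraction}, it suffices to show that for almost every $(g,h)$ no nonzero $X\in\ker\cL$ satisfies $gXh\in\cT^\circ$.

Fix $X$ of rank $\rho\geq1$, and write $X=YZ$ with inner dimension $\rho$. Let $A_i$ consist of $e$ rows from block $i$ of $gY$, and let $B_j$ consist of $e$ columns from block $j$ of $Zh$. The linear map $(g,h)\mapsto(A_i,B_j)_{1\leq i,j\leq N}$ is onto. The condition $gXh\in\cT^\circ$ implies $A_iB_j=0$ for $j<i$.

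Stratify the solutions of these equations by $v_j=\dim(\im B_1+\cdots+\im B_j)$ for $j<N$, and put $w_j=v_j-v_{j-1}\leq e$, with $v_0=0$. Prescribing $w_j$ imposes $(e-w_j)(\rho-v_j)$ conditions on $B_j$. There are then $ev_j$ conditions on $A_{j+1}$. Let $s=\min(\rho,k)$ and $w_N=s-v_{N-1}\geq0$. The codimension of the stratum is at least
\begin{align*}
\sum_{j<N}\big[(e-w_j)(s-v_j)+ev_j\big]&=(N-1)es-\sum_{j<l\leq N}w_jw_l\\
&\geq\frac{N-1}{2N}\,s(2k-s)\geq q\,\rho(2d-\rho).
\end{align*}
The last step uses $\rho/d\leq s/k\leq1$.

A matrix of rank $\rho$ is determined by its entries on a $\rho$-cross through an invertible minor. So the rank-$\rho$ elements of $\ker\cL$ form a semialgebraic set of dimension less than $q\rho(2d-\rho)$. The set of triples $(g,h,X)$ with $0\neq X\in\ker\cL$ and $gXh\in\cT^\circ$ therefore has dimension less than $2d^2$. Its projection to the pairs $(g,h)$ is null.
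\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
By \eqref{eq:codim} and \eqref{eq:square}, $\sC/d^2\to p_c$. If $p<p_c$, then $m<\sC$ with high probability, and Theorem~\ref{thm:main}(i) applies. If $p>p_c$, then $q\geq1-p+\delta$ for some $\delta>0$ and all large $d$. There are at most $d^{2\rho}$ $\rho$-crosses, each with at least $\rho d$ entries. By Hoeffding's inequality, the hypothesis of Proposition~\ref{prop:cross} fails with probability at most $\sum_{\rho\geq1}d^{2\rho}\exp(-2\delta^2\rho d)$, which tends to zero.
\end{proof}

\section{The flow at large scale}\label{sec:reduction}

Divide $\theta$ by $\alpha$ and rescale time. The flow from $\alpha\theta_0$ with target $W_*$ becomes the flow from $\theta_0$ with target $\eps W_*$, where $\eps=\alpha^{-N}$. We study the limit $\eps\to0$ with $d$ and $\cL$ fixed.

\subsection{A normal form near the zero fiber}

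For the rest of the paper we take $\sH_0=0$ in \eqref{eq:model}. Then $\phi(\theta^\circ)=0$, and $\cT^\circ$ is the space of block upper triangular matrices.

\begin{lemma}\label{lem:normal}
Near $\theta^\circ$ there are analytic coordinates $(z,X)$, with $X\in\cT^\circ$, in which $\phi=g(z)Xh(z)$ for analytic $\mathrm{GL}_d$-valued functions $g$ and $h$.
\end{lemma}

\begin{proof}
Put $\sE_0=0$, and for $1\leq i<N$ define
\[
\sE_i=W_i\sE_{i-1}+\sH_i,\qquad\sK_i=(W_i\cdots W_1)^{-1}\sE_i,\qquad\sF_i=W_N\cdots W_{i+1}\sE_i .
\]
At $\theta^\circ$ all three spaces equal $\sH_1+\cdots+\sH_i$. There the sum defining $\sE_i$ is direct and of maximal dimension, $W_i\cdots W_1$ maps onto $\R^d/\sE_i$, and $W_N\cdots W_{i+1}$ is injective on $\sE_i$. So near $\theta^\circ$ the spaces have constant dimension and depend analytically on $\theta$.

Since $W_i\sE_{i-1}\subset\sE_i$, both $\sK$ and $\sF$ are flags. Moreover $\phi(\theta)\sK_i\subset\sF_i$. Choose $g(\sF)$ taking the standard flag to $\sF$, and $h(\sK)$ taking $\sK$ to the standard flag, both analytic and equal to $I$ at $\theta^\circ$. Then $X=g^{-1}\phi h^{-1}$ lies in $\cT^\circ$.

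Multiplying $W_N$ on the left and $W_1$ on the right moves $(\sF,\sK)$ arbitrarily and keeps $X=0$. Also $dX=d\phi$ is onto $\cT^\circ$ at $\theta^\circ$. Hence $\theta\mapsto(\sF,\sK,X)$ is a submersion, and we complete $(\sF,\sK)$ to the coordinate $z$.
\end{proof}

Let $\cO$ be the union of the $\mathcal G$-translates of a small neighborhood of $\theta^\circ$ in $\phi^{-1}(0)$. It is a $\mathcal G$-invariant analytic submanifold. Its tangent space at $\xi$ is $\ker d\phi_\xi$, and Lemma~\ref{lem:normal} holds at each of its points.

\subsection{The reduced flow}

Let $\cO'$ be the open set of $\xi\in\cO$ for which $\cL$ is injective on $\cT_\xi$. For $\xi\in\cO'$, let $W_\xi$ be the minimizer of $E$ on $\cT_\xi$, and put
\[
f(\xi)=E(W_\xi),\qquad G_\xi=\cL^*\cL(W_\xi-W_*)\in\cT_\xi^\perp .
\]
The \emph{reduced flow} is the gradient flow of $f$ on $\cO'$ for the induced Euclidean metric.

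\begin{proposition}\label{prop:reduction}
Assume the following.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The trajectory from $\theta_0$ with target $0$ converges to a point $\xi_0\in\cO'$.
\item The reduced flow from $\xi_0$ converges to a zero $\xi_\infty\in\cO'$ of $f$.
\item $W_\xi=W_*$ at every zero $\xi$ of $f$ near $\xi_\infty$.
\end{enumerate}
Then for all small $\eps>0$ and all initial points near $\theta_0$, the flow with target $\eps W_*$ satisfies $\phi(\theta(t))\to\eps W_*$. The convergence is exponential if $|\nabla f|\geq c\sqrt f$ near $\xi_\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: following the reduced flow.} By (a) and continuous dependence, we may assume that the trajectory starts as close to $\xi_0$ as we wish. Work in a tubular neighborhood of a compact part of $\cO'$ whose interior contains the reduced trajectory and its limit. Write $\theta=\xi+x$ with $x$ normal to $\cO$ at $\xi$.

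Put $J=\cL\,d\phi_\xi$, which is injective on the normal space, and $y=\cL W_*$. Let $x_*(\xi)$ be the normal vector with $d\phi_\xi x_*=W_\xi$. Put $\nu=x-\eps x_*$ and $\mu=|\nu|+\eps$. Taylor expansion gives
\[
\nabla L=J^TJ\nu+O(\mu^2),\qquad
\ip{\nabla L}{\zeta}=\ip{\cL\,d^2\phi_\xi(x,\zeta)}{Jx-\eps y}+O(\mu^3)
\]
for unit vectors $\zeta$ tangent to $\cO$ at $\xi$. Since $f(\xi)=\min_x\frac12|\cL\,d\phi_\xi x-y|^2$, the main term of the second formula equals $\eps^2df(\zeta)$ when $\nu=0$.

The velocity $\dot\xi$ is $I+O(\mu)$ applied to the tangential part of $\dot\theta$. While $\mu$ is small, it follows that
\[
\frac d{dt}|\nu|\leq-c|\nu|+C\eps^2,\qquad
\dot\xi=-\eps^2\nabla f(\xi)+O(|\nu|^2+\eps|\nu|+\eps^3).
\]
Thus $|\nu(t)|\leq|\nu(0)|e^{-ct}+C\eps^2$. For fixed $\tau$, the error term in $\dot\xi$ has integral $O(|\nu(0)|+\eps)$ over $[0,\tau/\eps^2]$. By Gronwall's inequality, $\xi(\tau/\eps^2)$ lies within $C_\tau(|\theta(0)-\xi_0|+\eps)$ of the reduced trajectory at time $\tau$. At that time $\phi(\theta)/\eps=W_\xi+o(1)$. Choosing $\tau$ large, we reach a time when $(\theta,\phi(\theta)/\eps)$ is as close as we wish to $(\xi_\infty,W_*)$.

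\emph{Step 2: convergence.} Use the coordinates of Lemma~\ref{lem:normal} at $\xi_\infty$, and put $Y=X/\eps$. Then $L=\eps^2\ell(z,Y)$, where
\begin{equation}\label{eq:ell}
\ell(z,Y)=E\big(g(z)Yh(z)\big)=f(z)+q_z\big(Y-Y_*(z)\big).
\end{equation}
Here $Y_*(z)$ is the minimizer in $Y$, and $q_z$ is a positive definite quadratic form. The function $\ell$ is analytic and does not depend on $\eps$. It satisfies $|d\ell|\geq c\ell^\vartheta$ on a fixed neighborhood of the zero corresponding to $(\xi_\infty,W_*)$. On that neighborhood,
\[
|\nabla L|\geq c\big(\eps^2|\partial_z\ell|+\eps|\partial_Y\ell|\big)\geq c'\eps^2\ell^\vartheta .
\]
So the length of the trajectory there is at most $C\ell_0^{1-\vartheta}$, where $\ell_0$ is the value at the end of Step~1 and $C$ does not depend on $\eps$. Hence $z$ barely moves. By \eqref{eq:ell} and $\ell\leq\ell_0$, neither does $Y$. The trajectory stays in the neighborhood and converges to a zero of $\ell$. By (c), $\phi=\eps W_*$ there. If $|\nabla f|\geq c\sqrt f$, then \eqref{eq:ell} allows $\vartheta=\frac12$.
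\end{proof}

\subsection{Estimates for random measurements}

Let $\Gamma$ be a standard Gaussian $d\times d$ matrix, so that $\mathbb E\op\Gamma\leq2\sqrt d$. The Gaussian width of a set $\mathcal K$ of unit matrices is $w(\mathcal K)=\mathbb E\sup_{X\in\mathcal K}\ip\Gamma X$. The unit sphere of a subspace $\mathcal S$ has width at most $\sqrt{\dim\mathcal S}$. A random element of $\mathcal S$ is \emph{isotropic} if its law is invariant under the orthogonal group of $\mathcal S$.

\begin{lemma}\label{lem:random}
Fix $\delta>0$ and let $d$ be large. Let $\cL$ be a Haar measurement map, and let $P=\cL^*\cL$. The constants below depend only on $\delta$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $w(\mathcal K)\leq\sqrt m-\delta d$, then with high probability $|\cL X|\geq\delta/6$ for all $X\in\mathcal K$.
\item If $Z$ is isotropic in a subspace of dimension at least $\delta d^2$, then $\op Z\leq Cd^{-1/2}|Z|$ with probability at least $1-e^{-cd}$.
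\item Let $m\geq(1-\delta)d^2$. For fixed $X$, we have $|(I-P)X|\leq2\sqrt\delta|X|$ with probability at least $1-e^{-cd^2}$. With high probability, $\op H\leq4\sqrt\delta|H|$ for all $H\in\ker\cL$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Realize $P$ as the projection onto the row space of a standard Gaussian $m\times d^2$ matrix $\mathbf A$. Then $|\cL X|\geq|\mathbf AX|/\op{\mathbf A}$, and $\op{\mathbf A}\leq3d$ with high probability. Gordon's theorem \cite{Gordon} gives $\inf_{\mathcal K}|\mathbf AX|\geq\sqrt{m-1}-w(\mathcal K)-t$ with probability at least $1-e^{-t^2/2}$. Take $t=\delta d/3$.

(ii) The direction of $Z$ has the law of the direction of $P_{\mathcal S}\Gamma$, where $\mathcal S$ is the subspace. Jensen's inequality gives $\mathbb E\op{P_{\mathcal S}\Gamma}\leq2\sqrt d$. Apply Gaussian concentration to $\op{P_{\mathcal S}\Gamma}$ and to $|P_{\mathcal S}\Gamma|$.

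(iii) The first claim is concentration on the sphere. Apply it to $X=xy^T$, with $x$ and $y$ in a $\frac14$-net of the unit sphere of size at most $9^d$. This gives $|(I-P)(xy^T)|\leq4\sqrt\delta$ for all unit $x,y$. The second claim follows by duality.
\end{proof}

\section{An initialization that attains the threshold}\label{sec:large}

We prove Theorem~\ref{thm:large}. Absorb $Q$ and $Q'$ into $\cL$ and $W_*$. We may then assume that $Q=Q'=I$ and that $W_*=\sum_{k\leq r}\sigma_ku_kv_k^T$ has independent uniformly random singular frames, independent of $\cL$. Here $e_i=d/N$, so $\dim\cT^\circ=\frac{N+1}{2N}d^2$. Until the last subsection we assume $p>\frac{N+1}{2N}$.

We first study $f$ on a slice of $\cO$. For a matrix $U=U\Pi_1$ such that $g_U=U+I-\Pi_1$ is invertible, let $\xi(U)$ be obtained from $\theta^\circ$ by multiplying the last layer on the left by $g_U$. Then $\xi(\Pi_1)=\theta^\circ$. The space $\cT_{\xi(U)}=g_U\cT^\circ$ consists of the matrices whose $j$th block of columns lies in
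\[
\sF_j=\im U+\sH_2+\cdots+\sH_j .
\]
Write $f(U)$ and $G(U)$ for the values at $\xi(U)$, and put $X(U)=g_U^{-1}W_{\xi(U)}$. The gradient on the slice is
\begin{equation}\label{eq:slicegrad}
\nabla f(U)=G(U)X(U)^T\Pi_1 .
\end{equation}
A subscript $0$ denotes the same objects with $\cL$ replaced by the identity. In particular,
\[
f_0(U)=\frac12\sum_{j<N}|P_{\sF_j}^\perp W_*\Pi_j|^2 .
\]

\subsection{An ideal trajectory}

The inner products $\ip{\Pi_iu_k}{\Pi_iu_l}$ tend in probability to $\delta_{kl}/N$, and the same holds for the $v_k$. Orthonormalizing within each block gives a matrix $\tilde W_*=\sum\sigma_k\tilde u_k\tilde v_k^T$ with $|\tilde W_*-W_*|\to0$ in probability, for which the families $(\sqrt N\,\Pi_i\tilde u_k)_{i,k}$ and $(\sqrt N\,\Pi_i\tilde v_k)_{i,k}$ are orthonormal. Let $\tilde f_0$ be $f_0$ for this target, and let $\bar U(\tau)$ be its gradient trajectory on the slice from $\Pi_1$.

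\begin{lemma}\label{lem:ideal}
The curve $\bar U$ converges to a matrix $\bar U_\infty$ whose image contains $\im\tilde W_*$. Up to isometry the curve does not depend on $d$. Along it, $g_{\bar U}$ and $g_{\bar U}^{-1}$ have operator norms bounded in terms of $N$.
\end{lemma}

\begin{proof}
We have $\tilde f_0=\frac1{2N}\sum_k\sigma_k^2\sum_{j<N}\dist(\tilde u_k,\sF_j)^2$. For each $k$, use the basis $(\sqrt N\,\Pi_i\tilde u_k)_i$ to identify its span with $\R^N$. Then $\tilde u_k=\one/\sqrt N$, where $\one=(1,\ldots,1)$.

Consider the matrices $U$ that send the first basis vector of the $k$th copy of $\R^N$ to a vector $a^k$ in that copy, for every $k$, and fix the rest of $\sH_1$. For such $U$, the least-squares problem for $\tilde u_k$ takes place inside the $k$th copy. So the gradient is tangent to this family, and each $a=a^k$ solves
\[
\dot a=\frac{\sigma_k^2}{N^2}\sum_{j<N}\gamma_j\,\pi_j(\one-\gamma_ja),\qquad
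\gamma_j=\frac{\ip{\one}{\pi_ja}}{|\pi_ja|^2},\qquad a(0)=(1,0,\ldots,0).
\]
Here $\pi_j$ sets the coordinates $2,\ldots,j$ to zero. The norm $|a|=1$ is conserved.

We claim that the cone $0\leq a_2\leq\cdots\leq a_N\leq a_1$ is forward invariant. In this cone, $1/\gamma_j$ is a weighted mean of $a_1,a_{j+1},\ldots,a_N$, so it lies in $[a_{j+1},a_1]$. We check the faces. If $a_2=0$, then $\dot a_2>0$. If $a_j=a_{j+1}$ with $2\leq j<N$, then $\dot a_{j+1}-\dot a_j$ is a positive multiple of $1-\gamma_ja_{j+1}\geq0$. If $a_N=a_1$, then $\dot a_N=\dot a_1$. This proves the claim.

It follows that $a_1\geq N^{-1/2}$, which gives the bounds on $g_{\bar U}^{\pm1}$, and that $\gamma_j\geq1$. Keeping only the term $j=1$,
\[
\frac d{d\tau}\ip a\one=\frac{\sigma_k^2}{N^2}\sum_{j<N}\gamma_j|\pi_j(\one-\gamma_ja)|^2\geq\frac{\sigma_k^2}{N^2}\big(N-\ip a\one^2\big).
\]
Hence $a\to\one/\sqrt N$.
\end{proof}

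\subsection{The flow on the slice}

Let $\cZ_1=\{U:\im W_*\subset\im U\}$.

\begin{lemma}\label{lem:slice}
With high probability, the solution of $\dot U=-\nabla f(U)$ from $\Pi_1$ has $\xi(U)$ in a compact subset of $\cO'$ and converges to a point $U_\infty\in\cZ_1$. Near that point, $f(U)\geq c\dist(U,\cZ_1)^2$.
\end{lemma}

\begin{proof}
All constants in this proof are independent of $d$.

\emph{Step 1: uniform bounds.} Let $\mathcal S$ be the sum of $\cT^\circ$ and the space of matrices whose rows lie in the row space of $W_*$. Its dimension is at most $\frac{N+1}{2N}d^2+rd$. Apply Lemma~\ref{lem:random}(i) to the unit sphere of $g_U\mathcal S$, for $U$ in a fine finite net of the curve $\bar U$. With high probability,
\begin{equation}\label{eq:lower}
|\cL(g_UX)|\geq c|X|\qquad(X\in\mathcal S)
\end{equation}
for all $U$ in a neighborhood $\mathcal U$ of the curve of fixed radius. Also $\op\cL=1$. By the least-squares formula, $X$, $G$, $f$ and $\nabla f$ are therefore bounded and Lipschitz on $\mathcal U$. The same holds with subscript $0$, and $\nabla f_0-\nabla\tilde f_0\to0$ uniformly in probability. Since $g_U^{-1}W_*\in\mathcal S$, \eqref{eq:lower} also gives $cf_0\leq f\leq f_0$.

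\emph{Step 2: following the ideal curve.} Fix $\tau_0$. On $\bar U([0,\tau_0])$ the function $f_0$ is bounded below with high probability. So $\chi=f/f_0$ is Lipschitz there and takes values in $[c,1]$.

Fix a point $U$ of this arc. It is independent of $\cL$. Put $\cT=g_U\cT^\circ$ and $Y=P_\cT^\perp W_*=-G_0$. The matrices $g_U(X-X_0)$ and $G$ are determined by $\cL^*\cL$, $\cT$ and $Y$. The law of $\cL^*\cL$ is invariant under all orthogonal maps that preserve $\cT$ and fix $Y$. Hence $g_U(X-X_0)$ is isotropic in $\cT$. Since $\ip G{G_0}=2f$ and $|G_0|^2=2f_0$, the matrix $G-\chi G_0$ is isotropic in $\cT^\perp\cap Y^\perp$. By Lemma~\ref{lem:random}(ii) and \eqref{eq:slicegrad},
\[
|\nabla f-\chi\nabla f_0|\leq|G|\,\op{X-X_0}+\op{G-\chi G_0}\,|X_0|\longrightarrow0
\]
in probability. The Lipschitz bounds make this uniform on the arc.

After the time change $\dot\tau=\chi(\bar U(\tau))$, the arc therefore solves $\dot U=-\nabla f(U)+o(1)$ on a bounded time interval. By Gronwall's inequality, the true solution stays in $\mathcal U$ until it passes within $o(1)$ of $\bar U(\tau_0)$.

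\emph{Step 3: convergence.} Let $U$ lie in a small ball of fixed radius around $\bar U_\infty$, so that $f_0(U)$ is small. Put $\mathbf u=(u_1,\ldots,u_r)$ and $B=U^+\mathbf u$, where $+$ denotes the pseudoinverse. The $r$th singular value of $W_*\Pi_1$ is bounded below, so
\[
|\mathbf u-UB|\leq C|P_{\sF_1}^\perp W_*\Pi_1|\leq C\sqrt{f_0}\leq C\sqrt f .
\]
In particular $\op{B^+}\leq C$. The matrix $\Delta=(\mathbf u-UB)B^+$ satisfies $U+\Delta\in\cZ_1$ and $|\Delta|\leq C\sqrt f$. This is the stated lower bound for $f$.

Let $X'=X(U+\Delta)$, so that $W_*=g_UX'+\Delta X'$. Since $G\perp g_U\cT^\circ$,
\[
2f=-\ip G{W_*}=-\ip G{\Delta X'}\leq|\nabla f|\,|\Delta|+|G|\,|\Delta|\,|X'-X|\leq C|\nabla f|\sqrt f+Cf^{3/2}.
\]
Thus $|\nabla f|\geq c\sqrt f$ on the ball if its radius is small enough. Choose $\tau_0$ large and apply \eqref{eq:length}.
\end{proof}

\subsection{Freezing the other weights}

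We now fix $d$, $W_*$ and $\cL$ for which Lemma~\ref{lem:slice} holds, and let $\lambda\to0$.

\begin{lemma}\label{lem:freeze}
For small $\lambda$, the reduced flow from $\theta_\lambda$ satisfies \textup{(b)} and \textup{(c)} of Proposition~\ref{prop:reduction}, and $|\nabla f|\geq c\sqrt f$ near its limit.
\end{lemma}

\begin{proof}
Consider the element of $\mathcal G$ with $g_0=I$, $g_N=\lambda^2I$ and $g_i=\lambda^{-1}\Pi_1+I-\Pi_1$ for $0<i<N$. It sends $\theta^\circ$ to $\theta_\lambda$ and preserves $\cT_\xi$, $W_\xi$ and $f$. So we may study the gradient flow $\xi(\tau)$ of $f$ from $\theta^\circ$, for the pulled-back norm divided by $\lambda^3$. Call this norm $|\cdot|_\lambda$. It multiplies the entries of $U=W_N\Pi_1$ by $1$, the other entries of $W_N$ by $\lambda^{-1}$, and every entry of the other layers by at least $\lambda^{-2}$.

Work in a compact neighborhood in $\cO'$ of the closed slice trajectory. There $|\dot\xi|_\lambda\leq C$. As long as the $\lambda$-length traveled is bounded independently of $\lambda$, we have $\xi=\xi(U)+O(\lambda)$ and $W_{N-1}\cdots W_1=\Pi_N+O(\lambda^2)$. Since $\phi(\xi)=0$, this forces $W_N\Pi_N=O(\lambda^2)$.

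For a unit matrix $Z=Z\Pi_1$, let $\zeta_Z$ be the vector field that changes only the last layer, by
\[
Z\big(W_N(I-\Pi_N)+\Pi_N\big)^{-1}W_N .
\]
It does not depend on $\lambda$. It is tangent to $\cO$ by $\mathcal G$-invariance, and it equals $Z$ on the slice. Along the trajectory it equals $Z+O(\lambda^2)$, so $|\zeta_Z-Z|_\lambda=O(\lambda)$. The identity $\ip{\dot\xi}{\zeta_Z}_\lambda=-df(\zeta_Z)$ now gives
\[
\dot U=-\nabla f(U)+O(\lambda).
\]
Hence $\xi(\tau)$ converges to the slice trajectory on bounded time intervals.

Near $\xi(U_\infty)$, let $\cZ\subset\cO$ be the set where $\im W_*$ lies in $\sF_1=W_N\cdots W_2\sH_1$. On $\cZ$ we have $W_*\in\cT_\xi$, so $f=0$ and $W_\xi=W_*$. The map $\sF_1$ is a submersion to the Grassmannian, already on the slice. So $\cZ$ is a submanifold transverse to the slice, and it meets the slice in $\cZ_1$.

By Lemma~\ref{lem:slice}, the Hessian of $f$ at $\xi(U_\infty)$ is positive definite on a complement to $\cZ$ that is tangent to the slice. On a neighborhood independent of $\lambda$, it follows that the zero set of $f$ is $\cZ$ and that $\max_Zdf(\zeta_Z)\geq c\sqrt f$. Since $|\zeta_Z|_\lambda\leq2$ along the trajectory, the $\lambda$-gradient there has norm at least $\frac c2\sqrt f$. Choose a time at which the slice trajectory is very close to $U_\infty$, and then take $\lambda$ small. By \eqref{eq:length}, the remaining $\lambda$-length is small and $\xi(\tau)$ converges to a point of $\cZ$.
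\end{proof}

\subsection{The two sides of the transition}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
For (i), apply Proposition~\ref{prop:reduction} with $\theta_0=\xi_0=\theta_\lambda$, using Lemma~\ref{lem:freeze}.

For (ii), we have $m<\dim\cT^\circ$ for large $d$. So almost surely $\cL$ maps $\cT_{\theta_\lambda}=\cT^\circ$ onto $\R^m$. Then the loss with target $\eps W_*$ satisfies $|\nabla L|\geq c\sqrt L$ near $\theta_\lambda$, uniformly in $\eps$. Its initial value is $O(\eps^2)$. By \eqref{eq:length}, the trajectory converges to zero loss after traveling a distance $O(\eps)$. Hence $W_\infty^\alpha=\phi(\theta(\infty))/\eps$ lies within $O(\eps)$ of $\cT^\circ$. Finally,
\[
\dist(W_*,\cT^\circ)^2=\sum_{j<i}|\Pi_iW_*\Pi_j|^2\longrightarrow\frac{N-1}{2N}|W_*|^2
\]
in probability.
\end{proof}

\section{Gaussian initialization at depth two}\label{sec:gaussian}

We prove Theorem~\ref{thm:gaussian}. Write $\theta=(U,V^T)$, so that $W=\phi(\theta)=UV^T$. By scaling and rotation invariance, we may take $W_*=uv^T$, with $u,v$ independent uniform unit vectors that are independent of $(\theta_0,\cL)$. We assume $\delta\leq\frac1{10}$. All statements in this section hold with high probability, and constants are absolute unless indicated.

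\subsection{The imbalance and restricted injectivity}

The initial factors have operator norm at most $3$. The imbalance $D=U^TU-V^TV$ is conserved by \eqref{eq:flow} and is almost surely invertible. By asymptotic freeness \cite{Voiculescu}, its spectral distribution converges to the free convolution of the Marchenko--Pastur law with its reflection. This limit is symmetric. It has no atoms, because an atom of a free convolution requires atoms in both factors \cite{BV}.

So $D$ has $(\frac12+o(1))d$ eigenvalues of each sign. Fix $\eta=10^{-5}$. There is $\gamma>0$ such that at most $\eta d$ eigenvalues of $D$ lie in $[-\gamma,\gamma]$. Put $\kappa=\sqrt{\eta\gamma}$.

Rotate the hidden layer so that $D=\operatorname{diag}(D_+,-D_-)$ with $D_\pm\succ0$. Split $U=(U_+,U_-)$ and $V=(V_+,V_-)$ accordingly. For a point with imbalance $D$, put $A=\im U_+$ and $B=\im V_-$. For any two subspaces define
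\[
\cT(A,B)=\{X:\ P_A^\perp XP_B^\perp=0\}.
\]
Then $W=U_+V_+^T+U_-V_-^T$ lies in $\cT(A,B)$.

If also $W=0$, then $U^TU$ and $V^TV$ have product zero, so they are the positive and negative parts of $D$. Such a point has $U_-=0$, $V_+=0$ and $\op U,\op V\leq3$. It lies in the $\mathcal G$-orbit of the model point whose block sizes are the signature of $D$, and $\cT_\theta=\cT(A,B)$.

\begin{lemma}\label{lem:ball}
Let $\bar\theta$ have imbalance $D$ and be determined by $\theta_0$. For every $\theta$ with imbalance $D$ and $|\theta-\bar\theta|\leq\kappa\sqrt d$,
\begin{equation}\label{eq:ball}
|\cL X|\geq s|X|\qquad\text{for all }X\in\cT(A+\R u,B),
\end{equation}
where $s>0$ is absolute. The same bound holds for all pairs of subspaces close enough to $(A,B)$.
\end{lemma}

\begin{proof}
Let $\bar A,\bar B$ be the subspaces of $\bar\theta$. Since $U_+^TU_+\succeq D_+$, at most $\eta d$ singular values of $U_+$ are below $\sqrt\gamma$. Summing over its left singular vectors gives
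\[
|P_{\bar A}^\perp P_A|^2\leq\eta d+|U_+-\bar U_+|^2/\gamma\leq2\eta d .
\]
The same holds for $B$. Adding $u$ to $A$ increases the left side by at most one.

Let $\mathcal K$ be the union of the unit spheres of $\cT(A',B')$ over all pairs with $|P_{\bar A}^\perp P_{A'}|^2\leq3\eta d$ and $|P_{\bar B}^\perp P_{B'}|^2\leq3\eta d$. An element of $\mathcal K$ satisfies $X=P_{A'}X+P_{A'}^\perp XP_{B'}$. So its component $P_{\bar A}^\perp XP_{\bar B}^\perp$ orthogonal to $\cT(\bar A,\bar B)$ has nuclear norm at most $2\sqrt{3\eta d}$. Since $\dim\cT(\bar A,\bar B)=(\frac34+o(1))d^2$,
\[
w(\mathcal K)\leq\Big(\frac{\sqrt3}2+4\sqrt{3\eta}+o(1)\Big)d\leq0.9\,d .
\]
As $\sqrt m\geq0.94\,d$, Lemma~\ref{lem:random}(i) applies.
\end{proof}

\subsection{The initial product is erased}

Let $\bar\theta(t)$ be the trajectory from $\theta_0$ with target $0$ and with $\cL$ replaced by the identity.

\begin{lemma}\label{lem:erase}
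There are absolute constants $t_0$ and $\delta$ such that the trajectory from $\theta_0$ with target $0$ and measurement map $\cL$ converges to a point $\xi_0$ with $\phi(\xi_0)=0$ and $|\xi_0-\bar\theta(t_0)|\leq\frac12\kappa\sqrt d$.
\end{lemma}

\begin{proof}
\emph{Step 1: bounded times.} Since $\frac d{dt}\bar U\bar U^T=-2\bar W\bar W^T$, and similarly for $\bar V$, both reference factors keep operator norm at most $3$. Let $P=\cL^*\cL$ and $H=(I-P)\bar W$. The matrix $H$ is the sum of a multiple of $\bar W$, with coefficient in $[0,1]$, and a matrix isotropic in $\bar W^\perp$. The path $\bar W(t)$ is $C\sqrt d$-Lipschitz. Applying Lemma~\ref{lem:random}(ii) and (iii) at $d$ equally spaced times gives $\op H\leq C$ and $|H|\leq C\sqrt{\delta d}$ on $[0,t_0]$.

Put $\Delta=\theta-\bar\theta$, $S=d\phi_{\bar\theta}\Delta$ and $M=\phi(\Delta)$. Then $W=\bar W+S+M$ and $d\phi_\theta\Delta=S+2M$. Hence
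\[
\frac12\frac d{dt}|\Delta|^2=\ip HS-2\ip{\bar W-H}M-\ip{P(S+M)}{P(S+2M)} .
\]
Completing the square shows that the last term, with its sign, is at most $\frac18|S|^2$. We have $|S|\leq C|\Delta|$, and $M$ has nuclear norm at most $\frac12|\Delta|^2$. So $\frac d{dt}|\Delta|^2\leq C|\Delta|^2+C\delta d$, and
\begin{equation}\label{eq:close}
|\Delta(t_0)|\leq Ce^{Ct_0}\sqrt{\delta d}.
\end{equation}
Also, $\frac d{dt}|\theta|^2=-8L$ and $L$ is nonincreasing, so $L(\theta(t_0))\leq Cd/t_0$.

\emph{Step 2: later times.} Let $\lambda_i$ and $\mu_j$ be the singular values of $U$ and $V$. In the bases of their left singular vectors, $W_{ij}=\lambda_i\mu_jO_{ij}$ for an orthogonal matrix $O$. With $G=PW$, we have $|\nabla L|^2=\sum(\lambda_i^2+\mu_j^2)G_{ij}^2$. By Cauchy--Schwarz,
\[
4L^2=\ip GW^2\leq|\nabla L|^2\sum_{W_{ij}\neq0}\frac{W_{ij}^2}{\lambda_i^2+\mu_j^2}
\leq\frac12|\nabla L|^2\sum_{i,j}|W_{ij}||O_{ij}|\leq\frac{\sqrt d}2\,|W|\,|\nabla L|^2 .
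\]
In the ball of Lemma~\ref{lem:ball} around $\bar\theta(t_0)$ we have $|W|\leq\sqrt{2L}/s$. So $|\nabla L|\geq cd^{-1/4}L^{3/4}$ there. By \eqref{eq:length}, the length traveled after time $t_0$, before leaving this ball, is at most $Ct_0^{-1/4}\sqrt d$. Choose $t_0$ so that this is at most $\frac14\kappa\sqrt d$. Then choose $\delta$ so that \eqref{eq:close} is at most $\frac14\kappa\sqrt d$. The trajectory stays in the ball and converges to a point with $L=0$, hence with $W=0$.
\end{proof}

\subsection{The target is learned}

\begin{proof}[Proof of Theorem~\ref{thm:gaussian}]
We verify the hypotheses of Proposition~\ref{prop:reduction}. Hypothesis (a) follows from Lemmas~\ref{lem:ball} and~\ref{lem:erase}. Decrease $\delta$ so that $4\sqrt\delta/s\leq\frac1{20}$.

The function $f$ is invariant under $(U,V)\mapsto(Ue^{tS},Ve^{-tS})$ for symmetric $S$. The generator of this action is tangent to $\cO$ and is the gradient of $\frac12\ip SD$. So the reduced flow conserves $D$.

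Put $Y=P_A^\perp uv^TP_B^\perp$ and $\omega=|Y|=|P_A^\perp u|\,|P_B^\perp v|$. Then $\sqrt{2f}\leq\omega$. The point $\xi_0$ is independent of $(u,v)$, so $\omega(\xi_0)\to\frac12$ in probability. Hence $\sqrt{2f}\leq0.55$ along the reduced flow.

Let $\xi$ be a point of this flow in the ball of Lemma~\ref{lem:ball}, with $f(\xi)>0$. Write $W_\xi-W_*=G+H$, where $G=G_\xi$ and $H\in\ker\cL$. Then $|G|=\sqrt{2f}$ and $G=P_A^\perp GP_B^\perp$. By \eqref{eq:ball} and Lemma~\ref{lem:random}(iii),
\[
\op H\leq\tfrac1{20}\sqrt{2f},\qquad\op{G+Y}=\op{P_A^\perp HP_B^\perp}\leq\tfrac1{20}\sqrt{2f}.
\]
Since $Y$ has rank one, $\omega\leq1.05\sqrt{2f}\leq0.6$.

Suppose that $|P_A^\perp u|\leq|P_B^\perp v|$. The other case is symmetric. Then $|P_Au|\geq0.6$ and $|P_B^\perp v|\geq\sqrt\omega$. Let $x$ and $x'$ be the unit vectors along $P_A^\perp u$ and $P_Au$. The variation $\dot U=xx'^TU$ is tangent to $\cO$ and has norm at most $3$. Along it,
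\begin{align*}
-df&=-\ip G{xx'^TW_\xi}=-|P_Au|\,x^TGP_B^\perp v-x^TGH^Tx'\\
&\geq0.6\cdot0.95\,\omega^{3/2}-0.05\,\omega^2\geq\tfrac12\omega^{3/2}.
\end{align*}
Thus $|\nabla f|\geq cf^{3/4}$. By \eqref{eq:length}, the reduced trajectory has length $O(1)$, which is less than $\frac12\kappa\sqrt d$ for large $d$. It stays in the compact subset of $\cO'$ formed by the points of the ball with $\phi=0$ and imbalance $D$, and it converges to a zero of $f$. This is (b).

Hypothesis (c) follows from the last sentence of Lemma~\ref{lem:ball}, because $W_\xi-W_*$ lies in $\cT(A+\R u,B)$.
\end{proof}

\section{Interpretation and open problems}

\subsection{Selection by dimension}

With $m$ measurements, the zero set of the loss has expected codimension $m$. The condition $m\geq\sC$ says that the factorizations of the single matrix $W_*$ form a set at least this large. Theorem~\ref{thm:main} is thus a precise form of the idea that training favors matrices with many factorizations.

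For a square network, the number of measurements that may be omitted is $t_N(k)$, where $k=d-r$. To leading order this equals $(1-\frac1N)\binom k2$, the scaling exponent of the balanced entropy in width $k$ \cite[Section 4]{Trevino}. At corank one it is zero, in line with the absence of exact rank-one limits in width two.

Square networks need more than half of a complete set of measurements, far more than approximate recovery from small initialization requires. The shape of the network matters, however. For widths $(d,d,n)$ with $n\geq2d$, formula \eqref{eq:codim} gives $\sC=d^2+r(n-d)$. When $r\geq1$ and $n\gg d^2$, this is asymptotic to the dimension of the set of rank-$r$ matrices.

\subsection{What remains open}

\begin{enumerate}
\item For generic $\cL$ and $m<\sC$, does convergence to $W_*$ have probability zero without any assumption on the rate?
\item What is the critical fraction of measurements for large independent Gaussian weights, at every depth and rank? Is it $(N+1)/2N$?
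\item Does Theorem~\ref{thm:large} hold when random entries of an incoherent target are observed?
\end{enumerate}

\section{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), put $F=\cL(\phi-W_*)$. Consider a trajectory with $\phi(\theta(t))\to W_*$ and $\int_0^\infty|F|\,dt<\infty$. By homogeneity,
\[
\frac d{dt}|\theta|^2=-2N\ip F{\cL\phi(\theta)},
\]
which is integrable. So $\theta(t)$ is bounded, $|\dot\theta|\leq C|F|$, and $\theta(t)$ converges to a point of $\phi^{-1}(W_*)$. This fiber is a finite union of submanifolds of codimension at least $\sC>m$. Proposition~\ref{prop:obstruction} applies.

For (ii), take the clean point $\theta$ of Proposition~\ref{prop:clean}. If $m\geq\sC=\dim\cT_\theta$, almost every $\cL$ is injective on $\cT_\theta$, and Lemma~\ref{lem:attraction} applies.

Part (iii) follows from \eqref{eq:codim} and \eqref{eq:square}.
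\end{proof}

\end{document}
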